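# On optimal proxy variance, independence and entropy for couplings of bounded random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $X_1,\dots,X_d$ are independent copies of a non-degenerate bounded random variable with optimal proxy variance $\sigma^2$, then every sum $\sum a_iX_i$ admits the proxy variance $\sigma^2\sum a_i^2$. We ask which other couplings have this property. For an asymmetric Bernoulli law there are none: the Kearns–Saul inequality, imposed on all linear combinations, characterizes independence. For $d\ge4$, this rigidity holds only for asymmetric two-point laws. It is also very unstable. If $\sigma^2$ is multiplied by $1+\varepsilon$, the largest possible distance to independence has exact order $\varepsilon^{1/2^{d-1}}$ for fixed $d$. For every other finitely supported law, the least entropy of a coupling with the property is $d\,\mathbb V[X_1]/(2\sigma^2)+O(\ln d)$. Asymmetric Bernoulli laws reach the same formula for the entropy per coordinate when $\varepsilon\to0$ and $\ln\ln(1/\varepsilon)=o(d)$.

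## 1 Introduction

A bounded random variable $X$ with mean $\mu$ is sub-Gaussian, which means that for some $\sigma^2>0$,
$$\mathbb E[\exp(\lambda(X-\mu))]\le\exp(\sigma^2\lambda^2/2)\quad\text{for all }\lambda\in\mathbb R.$$
The least such constant is the **optimal proxy variance**, and $\sigma^2$ will always denote it. It is the maximum of $h(\lambda)=2\lambda^{-2}\ln\mathbb E[e^{\lambda(X-\mu)}]$. The variable is *strictly* sub-Gaussian when $\sigma^2$ equals the variance $\mathbb V[X]$. For the Bernoulli law $\mathrm{Ber}(\mu)$ with $\mu\ne\frac12$,
$$\sigma^2=\sigma^2(\mu)=\frac{1-2\mu}{2\ln((1-\mu)/\mu)}.\tag{1}$$
This formula goes back to Kearns and Saul (1998); see also Bobkov et al. (2006), Berend and Kontorovich (2013) and Buldygin and Moskvichova (2013).

Arbel, Marchal and Nguyen (2020) studied the position of the maximizers of $h$ and its relation to symmetry. Optimal proxy variances are also available for beta and Dirichlet laws (Marchal and Arbel, 2017), truncated Gaussian and exponential laws (Barreto et al., 2024) and equally spaced three-point laws (Atouani et al., 2025). Strict sub-Gaussianity is developed by Bobkov et al. (2023).

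These constants are useful mainly because they pass to sums. Let $P$ be a non-degenerate bounded law. A *coupling* is the law of a vector $(X_1,\dots,X_d)$ whose coordinates all have law $P$. For $\varepsilon\ge0$, call it **$\varepsilon$-admissible** if
$$\mathbb E\Big[\exp\Big(\sum_{i=1}^d\lambda_i(X_i-\mu)\Big)\Big]\le\exp\Big(\frac{(1+\varepsilon)\sigma^2|\lambda|^2}{2}\Big)\quad\text{for all }\lambda\in\mathbb R^d,\tag{2}$$
and **admissible** if this holds with $\varepsilon=0$. The independent coupling $P^{\otimes d}$ is admissible. We consider two questions which, to our knowledge, have not been studied: (a) for which laws is independence necessary for admissibility, and (b) how does the randomness needed by an admissible coupling depend on $P$?

For question (a), symmetry turns out to matter exactly when there are two atoms.

**Proposition 1.1.** *Let $P$ be a non-degenerate bounded law and $d\ge2$. The independent coupling is the only admissible one if and only if*

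*(i) $P$ is supported on two points with unequal masses, or*

*(ii) $P$ is supported on two points with equal masses, and $d\le3$.*

Thus any dependence among biased coins, of whatever sign or order, makes some linear combination violate the Kearns–Saul bound. The violation can be extremely small. Let $D_{d,k}(\varepsilon)$ be the largest total variation distance between $P^{\otimes k}$ and a $k$-dimensional marginal of an $\varepsilon$-admissible coupling in dimension $d$.

**Proposition 1.2.** *Let $P=\mathrm{Ber}(\mu)$ with $\mu\in(0,1)\setminus\{\frac12\}$. There is $C=C(\mu)$ such that, for $2\le k\le d$ and $0<\varepsilon\le1$,*
$$\Big(\frac{k}{ed}\Big)^{Ck}\varepsilon^{1/2^{k-1}}\le D_{d,k}(\varepsilon)\le e^{Ck}\,\varepsilon^{1/2^{k-1}}.$$

For question (b), suppose that $P$ has finite support. Write $H$ for Shannon entropy in nats and $H_d(P,\varepsilon)$ for the least entropy of an $\varepsilon$-admissible coupling. Set
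$$R(P)=\frac{\mathbb V[X]}{2\sigma^2}.$$
We will see that $R(P)<H(P)$.

**Proposition 1.3.** *Let $P$ be non-degenerate with finite support, and $d\ge2$. If $P$ is an asymmetric two-point law, then $H_d(P,0)=dH(P)$. Otherwise, for some $C=C(P)$,*
$$dR(P)\le H_d(P,0)\le dR(P)+C\ln d.$$

The exception is visible only when (2) is imposed with doubly exponential precision.

**Proposition 1.4.** *Let $P=\mathrm{Ber}(\mu)$ with $\mu\in(0,1)\setminus\{\frac12\}$. There is $C=C(\mu)$ such that, for $2\le k\le d$,*
$$kH(P)-C\ln d\le H_d\big(P,e^{-2^k}\big)\le dR(P)+Ck\ln(ed/k).$$
*If $0<\varepsilon_d\to0$ and $\ln\ln(1/\varepsilon_d)=o(d)$, then $H_d(P,\varepsilon_d)/d\to R(P)$.*

The closest earlier work on (b) obtains Chernoff–Hoeffding bounds from limited independence (Schmidt et al., 1995) or from pseudorandom generators (Gopalan et al., 2018). Those results control tails down to a prescribed probability, whereas (2) involves every $\lambda$ and the exact constant. The lower bound $dR(P)$ is the familiar argument that sub-Gaussian vectors need exponentially many atoms (Vershynin, 2018, Section 3.4), with the constant retained. The difficulty in attaining it with prescribed marginals comes from the non-zero maximizers of $h$. They make (2) an equality at exponentially many points for the independent coupling.

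Section 2 describes these points and gives conditions for small entropy. Section 3 treats independence, and Section 4 treats entropy and standard distributions. A sampling argument is deferred to Appendix A.

## 2 Characterizations of admissible couplings

Replacing $X$ by $(X-\mu)/\sigma$, we assume that $P$ is centered, has optimal proxy variance $1$, and is supported in $[-B,B]$. Then $R(P)=\mathbb E[X^2]/2$. The letter $C$ denotes constants that depend only on $P$ and may change from line to line. Put
$$m(s)=\mathbb E\big[e^{sX-s^2/2}\big],\qquad \Phi_\nu(\lambda)=\int e^{\langle\lambda,x\rangle-|\lambda|^2/2}\,d\nu(x).$$
A coupling $\nu$ is $\varepsilon$-admissible exactly when $\Phi_\nu(\lambda)\le e^{\varepsilon|\lambda|^2/2}$ for all $\lambda$.

The *contact set* $\Lambda=\{s:m(s)=1\}$ consists of $0$ and the maximizers of $h$. The function $m$ is analytic, is at most $1$, and tends to $0$ at infinity. Hence $\Lambda$ is finite, and $1-m$ vanishes to finite order at each of its points. Let $r$ be the largest of these orders. By compactness there is $c>0$, fixed from now on, such that
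$$m(s)\le\exp\big(-2c\min\{1,\operatorname{dist}(s,\Lambda)\}^r\big).$$

For $\lambda\in\mathbb R^d$, obtain $z(\lambda)\in\Lambda^d$ by rounding each coordinate to a nearest point of $\Lambda$. Define
$$\rho(\lambda)=\min\{1,|\lambda-z(\lambda)|_\infty\},\qquad n(\lambda)=\#\{i:z_i(\lambda)\ne0\}.$$
Then
$$\prod_{i=1}^d m(\lambda_i)\le\exp\big(-2c\rho(\lambda)^r\big).\tag{3}$$

The next lemma restates the known Bernoulli computation (Arbel et al., 2020, Proposition 4.1) in the form that we need.

**Lemma 2.1** (Bernoulli contact set). *Let $P$ be the normalized $\mathrm{Ber}(\mu)$ law with $\mu\ne\frac12$, and let $s_0=(1-2\mu)/\sigma(\mu)$. Then $\Lambda=\{0,s_0\}$ and $r=2$. For some $\beta\ne0$,*
$$L(x):=e^{s_0x-s_0^2/2}=1+\beta x\quad\text{on the support of }P.\tag{4}$$

*Proof.* With $\sigma=\sigma(\mu)$, let $p(s)=\mu e^{s/\sigma}/(1-\mu+\mu e^{s/\sigma})$ and $\psi=-\ln m$. Then
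$$\psi'(s)=s-\frac{p(s)-\mu}{\sigma},\qquad \psi''(s)=1-\frac{p(s)(1-p(s))}{\sigma^2}.$$
Formula (1) gives $p(s_0-s)=1-p(s)$. Therefore $\psi$ is symmetric about $s_0/2$, and $\psi'$ vanishes at $0$, $s_0/2$ and $s_0$.

Since $p$ is strictly monotone, $\psi''$ has at most two zeros. By Rolle's theorem they lie strictly between these three points, and $\psi'$ has no other zero. As $\psi\to\infty$ at infinity, $0$ and $s_0$ are its only global minimizers, and both are non-degenerate.

Finally, $L$ is non-constant and has mean $m(s_0)=1$, and every function on two points is affine. ∎

**Proposition 2.2** (Necessary condition on the entropy). *If $P$ has finite support, then $H_d(P,\varepsilon)\ge dR(P)/(1+\varepsilon)$. Moreover $H(P)>R(P)$.*

*Proof.* Let $x$ be an atom of an $\varepsilon$-admissible coupling $\nu$. Take $\lambda=x/(1+\varepsilon)$ in (2) and keep only the contribution of $x$. This gives $-\ln\nu(\{x\})\ge|x|^2/(2(1+\varepsilon))$, which we average over $x$. The inequality is strict because there are other atoms. The case $d=1$, $\varepsilon=0$ gives the second claim. ∎

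Conversely, this bound is nearly attained once some coupling has a margin at the contact points with many non-zero coordinates.

**Proposition 2.3** (Sufficient condition based on a margin). *Let $P$ have finite support, $2\le k\le d$, $\varepsilon\ge0$ and $0<\eta\le1$. Suppose that a coupling $\nu$ satisfies*
$$\ln\Phi_\nu(\lambda)\le\frac{\varepsilon|\lambda|^2}{2}-c\rho(\lambda)^r-\eta\,\mathbf 1_{\{n(\lambda)\ge k\}}\quad\text{for all }\lambda\in\mathbb R^d.\tag{5}$$
*Then*
$$H_d(P,\varepsilon)\le dR(P)+C\big(k\ln(ed/k)+\ln(1/\eta)\big).$$

*Proof.* See Appendix A.2. ∎

## 3 On independence

### 3.1 Independence is necessary for biased coins…

Case (i) of Proposition 1.1 follows from a statement in which the biases may differ.

**Proposition 3.1.** *Let $\mu_1,\dots,\mu_d\in(0,1)\setminus\{\frac12\}$. A random vector $Y$ in $\{0,1\}^d$ satisfies*
$$\mathbb E\Big[\exp\Big(\sum_i\lambda_i(Y_i-\mu_i)\Big)\Big]\le\exp\Big(\frac12\sum_i\sigma^2(\mu_i)\lambda_i^2\Big)\quad\text{for all }\lambda\in\mathbb R^d$$
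*if and only if its coordinates are independent and $Y_i\sim\mathrm{Ber}(\mu_i)$.*

*Proof.* Independent coordinates satisfy the inequality by (1). Conversely, let $\nu$ be the law of the vector with coordinates $X_i=(Y_i-\mu_i)/\sigma(\mu_i)$, so that $\Phi_\nu\le1$. Let $s_i$, $L_i$ and $\beta_i$ be given by Lemma 2.1 for the parameter $\mu_i$.

For $S\subset\{1,\dots,d\}$, put $L_S=\prod_{i\in S}L_i(X_i)$, and let $z_S$ have coordinates $s_i\mathbf 1_{\{i\in S\}}$. Then $\Phi_\nu(z_S)=\mathbb E[L_S]$, and $\partial_j\Phi_\nu(z_S)=\mathbb E[L_SX_j]$ for $j\notin S$. By (4),
$$\Phi_\nu(z_{S\cup\{j\}})=\Phi_\nu(z_S)+\beta_j\,\partial_j\Phi_\nu(z_S).\tag{6}$$

If $\Phi_\nu(z_S)=1$, then $z_S$ is a maximizer of $\Phi_\nu$, so the derivative in (6) vanishes. Starting from $\Phi_\nu(0)=1$, induction gives $\mathbb E[L_S]=1$ for every $S$. The $2^d$ functions $L_S$ form a basis of the functions on the cube, and they also have mean $1$ under the product law. The two laws therefore coincide. ∎

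### 3.2 …and for no other law when $d\ge4$

We first treat laws with at least three support points, using densities of the type introduced by Sarmanov (1966).

**Lemma 3.2.** *If the support of $P$ contains at least three points, there is a function $T$ with $|T|\le1$ and $\mathbb E[T(X)]=0$ such that*
$$\tau(s):=\frac{\mathbb E[T(X)e^{sX}]}{\mathbb E[e^{sX}]}>0\quad\text{for all }s\ne0.$$

*Proof.* Choose disjoint compact intervals $I_1<I_2<I_3$ of positive length and positive mass, and let $P_j=P(\cdot\mid I_j)$. Choose $a\in(0,1)$ so that $aP_1+(1-a)P_3$ has the same mean as $P_2$. Let $T$ be a small positive multiple of the density of $aP_1+(1-a)P_3-P_2$ with respect to $P$. It is a step function orthogonal to all affine functions.

For $s\ne0$, subtract from $e^{sx}$ the affine function that agrees with it at the endpoints of $I_2$. By strict convexity, the difference is non-positive on $I_2$ and positive on $I_1\cup I_3$. Its integral against $T\,dP$ is therefore positive. ∎

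*Proof of Proposition 1.1.* Suppose that the support has at least three points, and let
$$d\nu(x)=\Big(1-d^{-2}\sum_{i<j}T(x_i)T(x_j)\Big)\,dP^{\otimes d}(x).\tag{7}$$
This is a coupling different from $P^{\otimes d}$. It is admissible because $\tau\ge0$ and
$$\Phi_\nu(\lambda)=\Big(1-d^{-2}\sum_{i<j}\tau(\lambda_i)\tau(\lambda_j)\Big)\prod_i m(\lambda_i).\tag{8}$$

In view of Proposition 3.1, only the uniform law on $\{-1,1\}$ remains. Expanding (2) at $0$ shows that the covariance matrix is at most the identity. Its diagonal entries are $1$, so it equals the identity. The next term gives $\mathbb E[\langle\lambda,X\rangle^3]\le0$ for all $\lambda$, so this odd polynomial vanishes. All products of one, two or three distinct coordinates thus have mean zero. For $d\le3$, this is independence.

For $d\ge4$, consider the density $1+x_1x_2x_3x_4/3$ with respect to $P^{\otimes d}$. By the arithmetic-geometric mean inequality, the logarithm of its moment generating function satisfies
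$$\sum_{i}\ln\cosh\lambda_i+\ln\Big(1+\frac13\prod_{i\le4}\tanh\lambda_i\Big)\le\sum_i\Big(\ln\cosh\lambda_i+\frac{\tanh^4\lambda_i}{12}\Big).$$
Each summand on the right is at most $\lambda_i^2/2$. Indeed, for $s\ge0$ and $y=\tanh s$, the derivative of $\ln\cosh s+y^4/12$ is $y+y^3(1-y^2)/3\le\operatorname{artanh}y=s$. This dependent coupling is therefore admissible. ∎

### 3.3 The exponent of stability

When (2) holds only approximately, each use of (6) costs a square root. We show that none of these losses can be avoided. Iterated square roots of this kind are known from error bounds for linear matrix inequalities (Sturm, 2000).

In this subsection $P$ is the normalized asymmetric Bernoulli law, and $L_S=\prod_{i\in S}L(X_i)$.

*Proof of the upper bound in Proposition 1.2.* Fix an $\varepsilon$-admissible coupling. Put $\alpha=\varepsilon ks_0^2/2$, $\Gamma=1+5|\beta|$ and
$$\omega=\Gamma^2(4\alpha)^{2^{1-k}}\le C\varepsilon^{2^{1-k}}.$$
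If $\omega>1$, the required bound is trivial. Assume that $\omega\le1$, so that $4\alpha\le1$. Define
$$w_l=4\alpha+\max_{|S|\le l}\big|1-\mathbb E[L_S]\big|.$$
The marginals are $P$, so $w_1=4\alpha$.

Let $|S|\le l<k$, $j\notin S$ and $|s|\le1$. By (2),
$$\mathbb E[L_S]+s\,\mathbb E[L_SX_j]\le\mathbb E[L_Se^{sX_j}]\le e^{\alpha+s^2}\le1+4\alpha+4s^2.$$
If $w_l\le1$, the choices $s=\pm\sqrt{w_l}$ give $|\mathbb E[L_SX_j]|\le5\sqrt{w_l}$. Identity (6) then gives $w_{l+1}\le\Gamma\sqrt{w_l}$. By induction,
$$w_l\le\Gamma^2(4\alpha)^{2^{1-l}}\le\omega\qquad(1\le l\le k).$$

The indicator of either atom of $P$ is an affine function of $L$. Hence the indicator of any configuration of $k$ coordinates is a combination of the corresponding $L_S$, with coefficients of total absolute value at most $e^{Ck}$. Summing over the $2^k$ configurations proves the bound. ∎

The following construction gives the lower bound, together with the margin needed in Section 4.

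**Lemma 3.3.** *There is $a=a(\mu)$ with the following property. For $2\le k\le d$ and $0<\varepsilon\le1$, put*
$$W=(ed/k)^{ak},\qquad \eta_l=W^{-3}\varepsilon^{2^{1-l}}\ \ (1\le l\le k),\qquad U(y)=\sum_{l=2}^k\eta_l\sum_{|J|=l}\prod_{i\in J}y_i.$$
*Then $d\nu(x)=(1-U(x/s_0))\,dP^{\otimes d}(x)$ is a coupling satisfying (5) with $\eta=\eta_k/2$. Moreover $1-\mathbb E_\nu[L_S]\ge\eta_k$ whenever $|S|=k$.*

*Proof.* Let $B_1=\max\{1,B/|s_0|\}$. We have $(ed/k)^k\ge e^k$ and $\sum_{l\le k}\binom dl\le(ed/k)^k$. By taking $a$ large, we can therefore make $W$ exceed any given constant and ensure that
$$\sum_{l\le k}\binom dl(2B_1)^l\le W.\tag{9}$$
The $\eta_l$ are non-decreasing, so $|U|\le W\eta_k\le W^{-2}$ on $[-B_1,B_1]^d$. Each monomial of $U$ contains at least two centered variables. Thus $\nu$ is a probability measure with marginals $P$.

Let $t(s)=\mathbb E[Xe^{sX}]/(s_0\mathbb E[e^{sX}])$. This function is Lipschitz and takes values in $[-B_1,B_1]$. We have $t(0)=0$, and $t(s_0)=1$ because $m'(s_0)=0$. Since $U$ is affine in each variable,
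$$\Phi_\nu(\lambda)=(1-U(y))\prod_i m(\lambda_i),\qquad y=(t(\lambda_1),\dots,t(\lambda_d)).\tag{10}$$
Taking $\lambda=s_0\mathbf 1_S$ gives $1-\mathbb E_\nu[L_S]=U(\mathbf 1_S)$, which proves the last claim.

Now fix $\lambda$ and write $z(\lambda)=s_0\mathbf 1_S$, $n=|S|$ and $\rho=\rho(\lambda)$. Then $|y-\mathbf 1_S|_\infty\le C_1\rho$ for a constant $C_1=C_1(\mu)$. Monomials of degree greater than $n+1$ have zero gradient at $\mathbf 1_S$. Taylor's formula and (9) give
$$U(y)\ge U(\mathbf 1_S)-C_1W\eta_{(n+1)\wedge k}\,\rho\,\mathbf 1_{\{n\ge1\}}-C_1^2W\eta_k\rho^2.$$

For large $W$ we have $C_1^2W\eta_k\le c/2$. For $n\ge1$, the definition of the $\eta_l$ gives $\eta_{(n+1)\wedge k}^2\le W^{-3}\eta_{n\wedge k}$. Hence, again for large $W$,
$$C_1W\eta_{(n+1)\wedge k}\,\rho\le\frac c2\rho^2+\frac{C_1^2}{2cW}\eta_{n\wedge k}\le\frac c2\rho^2+\frac12\eta_{n\wedge k}.$$

Also $U(\mathbf 1_S)=0$ for $n\le1$, and $U(\mathbf 1_S)\ge\eta_{n\wedge k}$ for $n\ge2$. Combining these estimates with (3), (10) and $r=2$, we obtain
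$$\ln\Phi_\nu(\lambda)\le-c\rho^2+\begin{cases}0,&n=0,\\ \eta_1/2,&n=1,\\ -\eta_{n\wedge k}/2,&n\ge2.\end{cases}$$
When $n=1$ we have $|\lambda|\ge|s_0|/2$, so $\eta_1=W^{-3}\varepsilon\le\varepsilon|\lambda|^2$ for large $W$. This proves (5). ∎

*Proof of the lower bound in Proposition 1.2.* The coupling of Lemma 3.3 is $\varepsilon$-admissible. For $|S|=k$, the function $L_S$ takes values in $[0,e^{Ck}]$, and its means under $\nu$ and $P^{\otimes d}$ differ by at least $\eta_k$. Therefore $D_{d,k}(\varepsilon)\ge e^{-Ck}W^{-3}\varepsilon^{2^{1-k}}$, which has the required form. ∎

## 4 Entropy and applications to standard distributions

### 4.1 Finitely supported distributions

*Proof of Proposition 1.3.* The asymmetric two-point case follows from Proposition 3.1, and the lower bound is Proposition 2.2. By Proposition 2.3, it remains to verify (5) with $\varepsilon=0$, $k=2$ and $\eta\ge d^{-2}/C$.

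For the symmetric two-point law, $\Lambda=\{0\}$. Then $n(\lambda)=0$ for all $\lambda$, and the independent coupling satisfies (5) by (3).

For at least three atoms, take the coupling (7). By (3) and (8),
$$\ln\Phi_\nu(\lambda)\le-2c\rho(\lambda)^r-d^{-2}\sum_{i<j}\tau(\lambda_i)\tau(\lambda_j).$$
This gives (5) when $n(\lambda)\le1$. It also does so when $\rho(\lambda)=1$, provided that $\eta\le c$.

In the remaining case, let $s_*$ be the least modulus of a non-zero point of $\Lambda$. At least two coordinates of $\lambda$ lie in the compact set
$$\{s:|s|\ge s_*/2,\ \operatorname{dist}(s,\Lambda)\le1\}.$$
On this set $\tau$ has a positive minimum, which provides a margin of order $d^{-2}$. ∎

*Remark.* For laws with finitely many atoms, at least three, this gives the optimal proxy variance an information-theoretic expression:
$$\sigma^2=\lim_{d\to\infty}\frac{d\,\mathbb V[X]}{2H_d(P,0)}.$$
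Within this class, the limiting entropy per coordinate is at most $\frac12$, with equality exactly for the strictly sub-Gaussian laws.

### 4.2 Bernoulli and binomial distributions

*Proof of Proposition 1.4.* For $\varepsilon=e^{-2^k}$, Lemma 3.3 gives (5) with $\eta=e^{-2}W^{-3}/2$. Thus $\ln(1/\eta)\le Ck\ln(ed/k)$, and Proposition 2.3 gives the upper bound.

For the lower bound, put $k'=k-\lceil2\log_2d\rceil$. If $k'<2$, the claim is trivial for large $C$. Otherwise, by Proposition 1.2, the first $k'$ coordinates of any $\varepsilon$-admissible coupling are within total variation distance $\delta\le e^{Cd-2d^2}$ of $P^{\otimes k'}$. By Fano's inequality, their entropy is at least $k'H(P)-(\delta k'+1)\ln2$. This is at least $kH(P)-C\ln d$.

For the last assertion, take $k=\max\{2,\lceil\log_2\ln(1/\varepsilon_d)\rceil\}=o(d)$. Then $e^{-2^k}\le\varepsilon_d$, so $H_d(P,\varepsilon_d)\le dR(P)+o(d)$. Proposition 2.2 gives the matching lower bound. ∎

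By (1), for $\mu\ne\frac12$,
$$R(\mathrm{Ber}(\mu))=\frac{\mu(1-\mu)}{1-2\mu}\ln\frac{1-\mu}{\mu}.\tag{11}$$
For example, at $\mu=\frac14$ exact admissibility costs about $0.562$ nats per coordinate. A relative error $\varepsilon=\exp(-2^{\sqrt d})$ in the proxy variance lowers the limiting cost to about $0.412$.

For the binomial law $\mathrm{Bin}(N,\mu)$, both the variance and the function $h$ are $N$ times their Bernoulli counterparts. For each fixed $N\ge2$ and $\mu\ne\frac12$, Proposition 1.3 shows that the limiting entropy per coordinate is (11), already at $\varepsilon=0$. For large $d$, admissible binomial variables therefore need strictly less randomness than the same number of admissible Bernoulli variables with the same parameter $\mu$.

*Remark.* For $\varepsilon=\exp(-2^{\theta d})$ and large $d$, the entropy per coordinate in Proposition 1.4 is close to $R(P)$ when $\theta$ is small, and close to $H(P)$ when $\theta$ is near $1$. We do not determine its limit for a fixed $\theta\in(0,1)$.

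### 4.3 Continuous distributions

By Proposition 1.1, the beta, triangular, uniform and Kumaraswamy laws all have dependent admissible couplings for every $d\ge2$. For the uniform law on $[0,1]$, one may take $T(x)=6x^2-6x+1$, since two integrations by parts give
$$\int_0^1T(x)e^{sx}\,dx=\frac{s^2}{2}\int_0^1x^2(1-x)^2e^{sx}\,dx.$$
As in (8), the copula with density $1-T(x)T(y)$ is admissible.

## A Technical results

### A.1 A lemma on thinning a measure

The proof combines random sampling with the use of vertices of a polytope to build small sample spaces with given marginals, as in Koller and Megiddo (1994).

**Lemma A.1.** *Let $A\subset[-B,B]$ be finite, $\nu$ a probability measure on $A^d$, $1\le\ell\le d$ and $0<\gamma\le\frac12$. There is a probability measure $\nu'$ on $A^d$ with the same $\ell$-dimensional marginals as $\nu$ such that $\Phi_{\nu'}\le(1+\gamma)\Phi_\nu+\gamma$ on $\mathbb R^d$ and*
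$$H(\nu')\le\frac12\int|x|^2\,d\nu+C\big(\ell\ln(ed/\ell)+\ln(1/\gamma)\big),$$
*where $C$ depends only on $|A|$ and $B$.*

*Proof.* Split $A^d$ into the shells $G_j=\{x:j-1<|x|^2/2\le j\}$, for $0\le j\le J=\lceil B^2d/2\rceil$. Let $p_j=\nu(G_j)$, and discard the shells of mass zero.

The probability measures on $G_j$ with the same $\ell$-dimensional marginals as $\nu(\cdot\mid G_j)$ form a polytope. It is defined by non-negativity and at most $D=\binom d\ell|A|^\ell$ linear equations, so each vertex has at most $D$ atoms. Hence $\nu(\cdot\mid G_j)$ is the expectation of a random measure $\xi_j$ on $G_j$ that has these marginals and at most $D$ atoms.

For $b\in(0,1)$ to be chosen, take $N_j=\lceil e^j/b\rceil$ copies $\xi_{j,i}$ of $\xi_j$, all independent, and set
$$\nu'=\sum_j\frac{p_j}{N_j}\sum_{i=1}^{N_j}\xi_{j,i}.$$
Every realization has the required marginals. Conditioning on the shell gives
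$$H(\nu')\le\ln(J+1)+\sum_jp_j\ln(DN_j)\le\frac12\int|x|^2\,d\nu+1+\ln\frac{2D(J+1)}{b}.\tag{12}$$

Fix $\lambda$. Since $\langle\lambda,x\rangle-|\lambda|^2/2\le|x|^2/2$, the variable $\Phi_{\nu'}(\lambda)$ is a sum of independent terms in $[0,b]$, and its mean is $\Phi_\nu(\lambda)$. With $u=\ln(1+\gamma)$, convexity gives
$$\mathbb E\big[e^{u\Phi_{\nu'}(\lambda)/b}\big]\le e^{\gamma\Phi_\nu(\lambda)/b}.$$
As $(1+\gamma)u\ge\gamma$ and $u\ge\gamma/2$, Markov's inequality yields
$$\mathbb P\big(\Phi_{\nu'}(\lambda)>(1+\gamma)\Phi_\nu(\lambda)+\gamma/4\big)\le e^{-\gamma^2/(8b)}.\tag{13}$$

For any probability measure $\xi$ on $A^d$, the function $\Phi_\xi$ is $e^{B^2d/2}$-Lipschitz. It also satisfies $\Phi_\xi(\lambda)\le e^{-|\lambda|^2/4}\le\gamma$ outside the ball of radius $4B\sqrt d+2\sqrt{\ln(1/\gamma)}$. This ball has a net of mesh $\gamma e^{-B^2d/2}/8$ with at most $\exp(C_2d^2/\gamma)$ points, where $C_2\ge1$ depends only on $B$.

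Choose $b=\gamma^3/(16C_2d^2)$. By a union bound, some realization avoids the event in (13) at every point of the net. The Lipschitz bound then gives $\Phi_{\nu'}\le(1+\gamma)\Phi_\nu+\gamma$ on the ball, and this inequality already holds outside it. The entropy estimate follows from (12), because $\binom d\ell\le(ed/\ell)^\ell$ and $\ln(ed)\le\ell\ln(ed/\ell)$. ∎

### A.2 Proof of Proposition 2.3

The coupling $\nu$ is itself $\varepsilon$-admissible, so bounded values of $d$ are covered by enlarging $C$. For large $d$, apply Lemma A.1 on the support of $P$ with
$$\ell=\min\{d,k+2r\},\qquad \kappa=\min\{\eta,cd^{-2r}\},\qquad\gamma=\kappa/4.$$
The resulting $\nu'$ is a coupling whose entropy satisfies the stated bound. We check that it is $\varepsilon$-admissible. Fix $\lambda$, and abbreviate $z=z(\lambda)$, $\rho=\rho(\lambda)$ and $n=n(\lambda)$.

Suppose first that $\rho\ge d^{-2}$ or $n\ge k$. By (5) and $e^{-\kappa}\le1-\kappa/2$,
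$$e^{-\varepsilon|\lambda|^2/2}\,\Phi_{\nu'}(\lambda)\le(1+\gamma)e^{-\kappa}+\gamma\le1-\kappa/2+2\gamma=1.$$

Suppose now that $\rho<d^{-2}$ and $n<k$. Write $M_\xi(\lambda)=\int e^{\langle\lambda,x\rangle}d\xi(x)$ and $y(x)=\langle\lambda-z,x\rangle$. For large $d$, we have $|y(x)|\le Bd\rho\le1$.

For $0\le j\le2r$, the function $e^{\langle z,x\rangle}y(x)^j$ is a sum of functions of at most $\ell$ coordinates. It therefore has the same integral under $\nu$ and $\nu'$. Expanding $e^{y(x)}$ to order $2r$ gives
$$|M_{\nu'}(\lambda)-M_\nu(\lambda)|\le2e(Bd\rho)^{2r+1}M_\nu(z)\le2e^2(Bd\rho)^{2r+1}M_\nu(\lambda).$$
Since $\rho<d^{-2}$, we have $(d\rho)^{2r+1}\le\rho^r/d$. For large $d$, it follows from this and (5) that
$$\Phi_{\nu'}(\lambda)\le e^{c\rho^r}\Phi_\nu(\lambda)\le e^{\varepsilon|\lambda|^2/2}.\qquad∎$$
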